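# Minimax Regret with Low-Rank Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $N$ experts when the $T$ loss vectors lie, exactly or up to an entrywise error $\varepsilon$, in an unknown subspace of dimension $d$. Hazan, Koren, Livni and Mansour left open whether the rates $\sqrt{dT}$ and $\sqrt{dT}+\varepsilon\sqrt{T\log N}$ can be attained against an adversary. We show that neither can. For exact rank, the minimax regret is $\Theta\big(\sqrt{T\min\{T,\log N,d\log 2d\}}\big)$ for all $N$, $d$ and $T$. For approximate rank, the error $\varepsilon$ is amplified by $\sqrt d$, and we determine the regret up to powers of $\log\log N$. Our strategies build an experimental design incrementally and use it as a regularizer. As a by-product, we show that an incremental $G$-optimal allocation needs $\Theta(d\log d)$ points, whereas the Kiefer–Wolfowitz design has mass $d$.

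## 1 Introduction

In prediction with expert advice, a learner repeatedly spreads its weight over $N$ experts and competes with the best one in hindsight. Without further assumptions, its regret after $T$ rounds is of order $\sqrt{T\log N}$ [6]. This rate is pessimistic when the experts are numerous but their losses are driven by a few hidden factors.

The *low-rank experts* problem of Hazan et al. [9] models this situation by assuming that the loss vectors span an unknown subspace of dimension $d$. They proved an upper bound $O(d\sqrt T)$ and a lower bound $\Omega(\sqrt{dT})$, and posed the gap as their first open problem. For i.i.d. losses within $\varepsilon$ of rank $d$, they obtained $O(\sqrt{dT}+\varepsilon\sqrt{T\log N})$ and asked for an adversarial counterpart.

Koren and Livni [11] later obtained $O(\sqrt{dT\log T})$ for exact rank. This is within a logarithm of the lower bound, but it leaves the coefficient of $\sqrt T$ anywhere between $\sqrt d$ and $d$. For approximate rank, Cohen and Mannor [7] gave a bound that is exponential in $d$. Foster et al. [8, Sect. 6.3] state the i.i.d. rate, plus $O(\log T\log N)$, for a supervised adversarial variant. Our lower bounds also apply to that variant, so the leading constant in their statement cannot be independent of $N$ (see App. A).

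Our approach comes from the work of Soare, Lazaric and Munos [16] on best-arm identification in linear bandits. They grow an allocation one point at a time, until its design matrix $A$ makes $\|y\|_{A^{-1}}$ small on all directions of interest. The points allocated need not be the points of interest. For instance, the nearly parallel arms $(1,0)$ and $(\cos\omega,\sin\omega)$ are best separated by pulling $(0,1)$.

We let the observed losses be the directions of interest, and we allow any bounded vector in their span to enter the allocation. When a loss leaves the current span, however slightly, we allocate its rescaled residual. The size of the allocation is then $O(d\log d)$, whatever $T$ and $N$ are. We show that the resulting regret $O(\sqrt{dT\log d})$ is optimal, logarithm included, and we extend the analysis to approximate rank.

## 2 Preliminaries

**The setting.** Let $N\ge2$, let $\mathcal D^N$ be the simplex, and write $[n]=\{1,\dots,n\}$. At each round $t\in[T]$, the learner chooses $p_t\in\mathcal D^N$ and then observes $\ell_t\in[-1,1]^N$. Its regret is
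$$R_T=\sum_{t=1}^T p_t^\top\ell_t-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).$$
Let $L$ be the matrix with columns $\ell_1,\dots,\ell_T$. We denote by $\operatorname{rank}_\varepsilon(L)$ the smallest rank of a matrix that differs from $L$ by at most $\varepsilon$ in every entry.

**The problem.** For an integer $d\ge1$ and $\varepsilon\in[0,1]$, we want to determine
$$V_\varepsilon(N,d,T)=\inf_{\text{learner}}\ \sup_{L:\ \operatorname{rank}_\varepsilon(L)\le d}\mathbb E[R_T].$$
The learner may be randomized and may know $N,d,T,\varepsilon$. Our strategies are deterministic, so their guarantees also hold when the losses react to past plays. Exponential weights [6] and the trivial bound give
$$V_\varepsilon(N,d,T)\le\min\{\sqrt{2T\ln N},\,2T\}.\tag{1}$$

**The known-subspace case.** If the span of the losses is given in advance, regret $O(\sqrt{dT})$ is attainable [9]. In design terms, the Kiefer–Wolfowitz theorem [10] provides weights of total mass $d$ on the vectors of the subspace that lie in $[-1,1]^N$. Their design matrix $A$ satisfies $y^\top A^{+}y\le1$ for all these vectors, where $A^+$ is the pseudo-inverse. Restarting whenever the span grows loses a further factor $\sqrt d$.

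**Technical tools.** An *allocation* is a list $\mathbf v=(v_1,\dots,v_m)$ of vectors in $[-1,1]^N$. We say that it *$\rho$-covers* $y$ if
$$\Big\|y-\sum_{k=1}^m c_kv_k\Big\|_\infty\le\rho\quad\text{for some }c\text{ with }\|c\|_2\le1 .$$
For $\rho=0$ this is the $G$-optimality constraint, by the first part of the following elementary fact.

**Proposition 1.** *Let $A=\sum_kx_kx_k^\top$. Then $y=\sum_kc_kx_k$ for some $\|c\|_2\le1$ if and only if $y$ is in the range of $A$ and $y^\top A^+y\le1$. If $A$ is invertible, then $\det(A+yy^\top)=(1+y^\top A^{-1}y)\det A$.*

We also use three classical results.

**Proposition 2.**

- *(a) (Auerbach's lemma [14].) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*
- *(b) (Khintchine's inequality [17].) A sum $S$ of $K$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{K/2}$.*
- *(c) ([18, Ch. 2].) If $X\sim\chi^2_d$ and $\delta\in(0,1)$, then $\mathbb P(|X/d-1|\ge\delta)\le2e^{-d\delta^2/8}$.*

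## 3 The Complexity of the Low-Rank Experts Problem

We define the complexity of the problem as
$$H_{\mathrm{LR}}=\min\{T,\ \log_2N,\ d\log_2(2d)\}.$$

**Theorem 1.** *For all $N\ge2$ and $d,T\ge1$,*
$$\tfrac1{120}\sqrt{T H_{\mathrm{LR}}}\ \le\ V_0(N,d,T)\ \le\ 8\sqrt{TH_{\mathrm{LR}}}.$$

In particular, a rank of order $\log N/\log\log N$ is already as hard as full rank. This section constructs the losses behind the lower bound. All proofs are in App. B.

**Games.** As in [5], we cut time into blocks, called *games*. Within a game, the loss is a fixed vector multiplied by fresh random signs. The *outcome* of the game is the sign of the sum of these signs. If some expert is on the winning side of all $G$ games, the regret is of order $\sqrt{GT}$. The usual construction spends one dimension per game. We instead play about $\log d$ games for every two new dimensions.

Let $q_j=8^{j-1}$ and $M=\lceil d/4\rceil$, and let $J\ge1$ be the largest integer with $q_1+\dots+q_J\le(d+1)/2$. There are $M$ *stages*, and stage $n$ consists of the games $(1,n),\dots,(J,n)$. Only the first
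$$G=\min\{JM,\lfloor\log_2N\rfloor,T\}$$
games are played.

An expert is an array $\sigma=(\sigma_{j,n})$ with entries $\pm1$ on the played games and $0$ on the others. We duplicate experts if $N>2^G$. The outcomes form an array $s$ of the same kind. Expert $\sigma$ is *alive* at stage $n$ if it agrees with $s$ on all earlier stages, and $a_n(\sigma)\in\{0,1\}$ indicates this event.

**Recycling a direction.** In game $(j,n)$, an alive expert receives the value
$$x_{j,n}(\sigma)=\frac13\sum_{k\ge0:\ n+kq_j\le M}\Big(\frac23\Big)^k\sigma_{j,n+kq_j}\ \in[-1,1].\tag{2}$$
For $q_j<n\le M$, these values satisfy
$$x_{j,n}(\sigma)=\tfrac32\,x_{j,n-q_j}(\sigma)-\tfrac12\,\sigma_{j,n-q_j}.\tag{3}$$
All experts alive at stage $n$ share the last term. On them, game $(j,n)$ is thus a shifted and magnified copy of game $(j,n-q_j)$.

**Keeping the other experts bounded.** On eliminated experts, repeated magnification would push the losses out of range. We can afford only one correction vector per stage, common to its $J$ games. The next lemma shows that one is enough.

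**Lemma 1.** *Let $z_j(\tau)\in[-1,1]$ be given for $j\in[J]$ and $-q_j<\tau\le0$. There is a single sequence $\gamma(1),\gamma(2),\dots$ such that the $J$ sequences defined by*
$$z_j(\tau)=\tfrac32\,z_j(\tau-q_j)+\gamma(\tau),\qquad\tau\ge1,\tag{4}$$
*satisfy $|z_j(\tau)|\le4$ for all $j$ and $\tau$.*

The bound does not depend on $J$. Intuitively, sequence $j$ can wait $q_j$ steps before it is corrected, so the windows $(q_j,8q_j]$ in which the different sequences are corrected are disjoint.

We now define the vector $y_{j,n}\in\mathbb R^N$ of game $(j,n)$.

- If $\sigma$ is alive at stage $n$, set $y_{j,n}(\sigma)=x_{j,n}(\sigma)$.
- Otherwise, let $n_0<n$ be the last stage at which $\sigma$ was alive. Apply Lemma 1 to the initial values $z_j(\tau)=x_{j,n_0+\tau}(\sigma)$, taken as $0$ when $n_0+\tau\le0$, with one fixed choice of $\gamma$ for each pair $(\sigma,n_0)$. Set $y_{j,n}(\sigma)=z_j(n-n_0)$.

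**Lemma 2.** *Each $y_{j,n}$ lies in $[-4,4]^N$ and depends only on the outcomes of stages before $n$. For every $s$, the vectors $y_{j,n}$ span a space of dimension at most $d$.*

The losses of game $(j,n)$ are $\pm y_{j,n}/4$. Since $JM$ is of order $d\log(2d)$, they give the lower bound of Theorem 1.

## 4 Incremental Allocation Strategy

The Kiefer–Wolfowitz design cannot be computed in advance, because the span is unknown. We replace it by an allocation that stays fixed as long as it covers the incoming losses, and from which nothing is ever removed. The strategy is summarized in Fig. 1.

> **Input:** tolerance $\rho\ge0$. Start with the empty allocation $\mathbf v$.
>
> **For** $t=1,2,\dots$
> 1. Play $p_t\in\arg\min_{p\in\mathcal D^N}\ \sum_{t'<t}p^\top\ell_{t'}+\psi_t(p)$, with $\psi_t$ from Eq. 5. Observe $\ell_t$.
> 2. If $\mathbf v$ $\rho$-covers $\ell_t$, leave $\mathbf v$ unchanged.
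> 3. Otherwise, if $\rho=0$ and $\ell_t\notin\operatorname{span}(\mathbf v)$, append the pivot of Eq. 6.
> 4. Otherwise, append $\ell_t$.
>
> *Figure 1: Incremental allocation algorithm.*

**Prediction rule.** Let $m_t$ be the length of the allocation at the start of round $t$. We follow the regularized leader with
$$\psi_t(p)=\frac12\sum_{k=1}^{m_t}\sqrt{\frac tk}\,(v_k^\top p)^2+\rho\sqrt{\frac t{\ln N}}\ \sum_{i=1}^Np(i)\ln\big(Np(i)\big).\tag{5}$$
Ellipsoidal regularizers appear in [9], and sums of regularizers for sums of known loss spaces appear in [4]. Here $\psi_t$ never decreases with $t$, so no restart is needed and the regret is controlled by the length of the allocation.

**Lemma 3.** *Consider any online rule that only appends vectors of $[-1,1]^N$, and that appends at least one whenever $\ell_t$ is not $\rho$-covered. If the final length is at most $m$, then the predictions of step 1 satisfy*
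$$R_T\le4\sqrt{mT}+2\rho\sqrt{T\ln N}.$$

**Allocation rule.** Let $\rho=0$, and suppose that $\ell_t$ lies outside $E=\operatorname{span}(\mathbf v)$. We append the *pivot*
$$w=\frac{\ell_t-u}{\|\ell_t-u\|_\infty},\qquad u\in\arg\min_{u'\in E}\|\ell_t-u'\|_\infty.\tag{6}$$
The adversary may never play $w$. Its role is to reach as far in the new direction as any admissible loss could. Without pivots, the allocation can have length $T$ even when $d=1$ (see App. A).

**Lemma 4.** *If $\rho=0$ and $\operatorname{rank}(L)\le d$, the allocation of Fig. 1 has length at most $4d\log_2(2d)$.*

The proof counts doublings of a determinant, as is done for barycentric spanners [3], rarely switching bandits [1] and online subspace embeddings [19]. The pivots play the role of the initialization used offline for enclosing ellipsoids [12].

**Regret.** Lemmas 3 and 4 give the following guarantee.

**Theorem 2.** *With $\rho=0$, the algorithm of Fig. 1 uses neither $d$ nor $T$. For every $T$ and every $L$ of rank at most $d$, it satisfies*
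$$R_T\le8\sqrt{dT\log_2(2d)}.$$

Since short allocations imply small regret, the lower bound of Sect. 3 also limits what any incremental design can do.

**Corollary 1.** *Every deterministic rule as in Lemma 3, with $\rho=0$, reaches length $\Omega(d\log d)$ on some sequence of rank at most $d$.*

## 5 Allocation Strategy for Approximate Rank

**Algorithm.** When $\varepsilon>0$, the losses may have full rank, and rescaling a residual would also rescale its error. We therefore use no pivots and run Fig. 1 with the tolerance
$$\rho=2\varepsilon\sqrt{\bar m},\qquad\bar m=\lceil4d\log_2(4d/\varepsilon)\rceil.\tag{7}$$
The algorithm never computes a low-rank approximation of $L$.

**Lemma 5.** *If $\varepsilon\in(0,1]$ and $\operatorname{rank}_\varepsilon(L)\le d$, the allocation has length less than $\bar m$. Consequently,*
$$R_T\le4\sqrt{\bar mT}\,\big(1+\varepsilon\sqrt{\ln N}\big).$$

**Amplification of the error.** Compared with the i.i.d. rate, this bound multiplies $\varepsilon$ by about $\sqrt d$. The same factor is known in misspecified linear bandits [13]. The next lemma shows that it is unavoidable here, although the learner sees every loss in full. It rests on the known fact that triangular matrices have small approximate rank [2], which we reprove in the form needed.

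**Lemma 6.** *Let $G=\min\{\lfloor\log_2N\rfloor,T\}$ and $h=\lfloor\log_2G\rfloor+2$. Then*
$$V_\varepsilon(N,d,T)\ge\frac12\min\Big\{1,\frac{\varepsilon\sqrt d}{4h^{3/2}}\Big\}\sqrt{GT}.$$

**Regret.** The two lemmas match up to doubly logarithmic factors.

**Theorem 3.** *Let $N\ge16$, $T\ge\log_2N$ and $\varepsilon\in[0,1]$. Set $\kappa=\log_2\log_2N$ and*
$$H_\varepsilon=\min\{\log_2N,\ d+\varepsilon^2d\log_2N\}.$$
*There are universal constants $c,C>0$ such that*
$$c\,\kappa^{-3/2}\sqrt{TH_\varepsilon}\ \le\ V_\varepsilon(N,d,T)\ \le\ C\,\kappa^{1/2}\sqrt{TH_\varepsilon}.$$

For example, take $\varepsilon=d^{-1/2}$ and $\log_2N=d^2$. The i.i.d. rate is $O(\sqrt{dT})$, while the adversarial regret is $d\sqrt T$ up to powers of $\log d$.

## 6 Conclusions

We determined the minimax regret of the low-rank experts problem up to a universal constant. Not knowing the subspace costs a factor $\sqrt{\log d}$, which reflects the cost of building a $G$-optimal allocation incrementally. For approximate rank, the adversarial and i.i.d. problems are separated polynomially.

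Two questions remain. The bounds of Theorem 3 differ by a factor of order $(\log\log N)^2$, and we do not know which power is correct. We have also made no attempt to identify the constant in Theorem 1.

## A Comparison with Related Rules and Settings

**Allocating only observed losses.** Take $\|w\|_\infty=1$ and $\ell_t=2^{t-T}w$, so that $L$ has rank one. Since $\sum_{k<t}4^k<4^t$, no loss is $0$-covered by its predecessors. A rule that appends each uncovered loss therefore reaches length $T$. The rule of Fig. 1 appends $w$ in the first round and nothing afterwards.

**The supervised variant.** In [8], the learner sees the experts' predictions before making its own, and then receives a label. Both of our constructions have losses $-\xi y$, where $\xi$ is a fresh uniform sign and $y\in[-1,1]^N$ is determined before the round.

Reveal $y$ as the predictions, and use the label $\xi$ with the absolute loss. Expert $i$ loses $1-\xi y(i)$, while any learner loses at least $1$ in expectation. Both lower bounds therefore carry over. Taking $\varepsilon=0$, $\log_2N=\lceil d\log_2(2d)\rceil$ and $T\to\infty$ rules out a bound $C\sqrt{dT}+O(\log T\log N)$ with a universal $C$.

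**Eluder dimension.** The construction of Sect. 3 also gives a class of $[-1,1]$-valued functions, of linear dimension at most $d$, whose eluder dimension [15] at a constant scale is $\Omega(d\log d)$.

Take $G=JM$, fix $s$, and set $f_\sigma(j,n)=y_{j,n}(\sigma)/4$. Let $\sigma$ differ from $s$ only at $(j,n)$, so that both are alive through stage $n$. By Eq. 2, $|f_\sigma-f_s|=1/6$ at $(j,n)$. The squared differences on earlier games sum to at most $\frac1{36}\sum_{k\ge1}(4/9)^k=\frac1{45}<0.15^2$. Each of the $JM$ games is therefore $0.15$-independent of its predecessors.

## B Proofs

### B.1 Lemmas

**Proof of Lemma 1.** It suffices to find $\gamma$ with $\|\gamma\|_\infty\le2$ such that
$$\sum_{k\ge0}\Big(\frac23\Big)^{k+1}\gamma(r+kq_j)=-z_j(r-q_j)\qquad\text{for all }j\in[J],\ r\in[q_j].\tag{8}$$
Indeed, consider the sequence $\tau\mapsto-\sum_{k\ge1}(2/3)^k\gamma(\tau+kq_j)$ for $\tau>-q_j$. It satisfies Eq. 4, and by Eq. 8 it has the prescribed initial values. Hence it equals $z_j$, and its absolute value is at most $2\|\gamma\|_\infty\le4$.

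Introduce one unknown $w_{j,r}$ for each equation in Eq. 8, and set
$$\gamma(r+kq_j)=w_{j,r}\qquad\text{for }k=1,\dots,7.$$
For fixed $j$, these indices enumerate the window $(q_j,8q_j]$ exactly once. The windows are disjoint, so the definition is consistent. Set $\gamma=0$ outside the windows.

Let $\theta=(2/3)^8<1/24$. In equation $(j,r)$, the terms $k=1,\dots,7$ contribute $(\frac43-2\theta)\,w_{j,r}$. The term $k=0$ has weight $\frac23$, and the terms $k\ge8$ have total weight $2\theta$. So Eq. 8 is a square linear system $Bw=-z$, and for every vector $w$,
$$\|Bw\|_\infty\ge\Big(\frac43-2\theta-\frac23-2\theta\Big)\|w\|_\infty\ge\frac12\|w\|_\infty .$$
Thus $B$ is invertible, and the solution satisfies $\|\gamma\|_\infty=\|w\|_\infty\le2$. ∎

**Proof of Lemma 2.** The bound on the entries follows from Eq. 2 and Lemma 1. The outcomes of stages before $n$ determine which experts are alive at stage $n$, and they determine $n_0$ for the others. They therefore determine $y_{j,n}$.

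Define $\gamma_n\in\mathbb R^N$ as follows. If $\sigma$ is alive at stage $n$, let $\gamma_n(\sigma)=0$. Otherwise let $\gamma_n(\sigma)=\gamma(n-n_0)$, where $\gamma$ is the sequence chosen for $(\sigma,n_0)$. This vector does not depend on $j$. We claim that for $q_j<n\le M$,
$$y_{j,n}=\tfrac32\,y_{j,n-q_j}-\tfrac12\,s_{j,n-q_j}\,a_n+\gamma_n.\tag{9}$$

If $\sigma$ is alive at stage $n$, then it was alive at stage $n-q_j$ and $\sigma_{j,n-q_j}=s_{j,n-q_j}$. At this coordinate, Eq. 9 is Eq. 3.

If $\sigma$ is not alive at stage $n$, then $a_n(\sigma)=0$. Moreover, $y_{j,n-q_j}(\sigma)=z_j(n-q_j-n_0)$. This holds by definition when $n-q_j>n_0$, and by the choice of initial values when $1\le n-q_j\le n_0$. At this coordinate, Eq. 9 is Eq. 4 with $\tau=n-n_0$.

By induction on $n$, every $y_{j,n}$ lies in the span of
$$\{y_{j,n}:j\in[J],\ n\le\min(q_j,M)\}\ \cup\ \{a_n,\gamma_n:2\le n\le M\}.$$
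This set has at most $\sum_jq_j+2(M-1)\le\frac{d+1}2+\frac{d-1}2=d$ elements. ∎

**Proof of Lemma 3.** For the analysis, set $\psi_{T+1}=\psi_T$. Let $F_t(p)=\sum_{t'<t}p^\top\ell_{t'}+\psi_t(p)$ and $\Phi_t=\min_{\mathcal D^N}F_t$. The entropy term of Eq. 5 lies in $[0,\rho\sqrt{t\ln N}]$, so $0\le\psi_t\le\psi_{t+1}$. Define
$$D_t(x)=\frac12\sum_{k\le m_t}\sqrt{\frac tk}\,(v_k^\top x)^2+\frac\rho2\sqrt{\frac t{\ln N}}\,\|x\|_1^2 .$$
The negative entropy is $1$-strongly convex for $\|\cdot\|_1$ on the simplex, and $p_t$ minimizes $F_t$. Hence $F_t(p)\ge\Phi_t+D_t(p_t-p)$ for all $p\in\mathcal D^N$. Since $F_{t+1}(p)\ge F_t(p)+p^\top\ell_t$, we obtain
$$\Phi_{t+1}\ge\Phi_t+p_t^\top\ell_t-g_t,\qquad g_t=\max_{p\in\mathcal D^N}\big\{\ell_t^\top(p_t-p)-D_t(p_t-p)\big\}.$$
Sum over $t$, use $\Phi_1\ge0$, and bound $\Phi_{T+1}$ by the value of $F_{T+1}$ at the best expert. As $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, this gives
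$$R_T\le\max_p\psi_T(p)+\sum_tg_t\le\sqrt{mT}+\rho\sqrt{T\ln N}+\sum_tg_t .$$

On a covered round, $\ell_t=\sum_kc_kv_k+e$ with $\|c\|_2\le1$ and $\|e\|_\infty\le\rho$. We use $e^\top x\le\rho\|x\|_1$, and apply $ab-\lambda b^2/2\le a^2/(2\lambda)$ to each term. This yields
$$g_t\le\frac12\sum_kc_k^2\sqrt{\frac kt}+\frac\rho2\sqrt{\frac{\ln N}t}\le\frac{\sqrt m+\rho\sqrt{\ln N}}{2\sqrt t}.$$
The covered rounds thus contribute at most $\sqrt{mT}+\rho\sqrt{T\ln N}$. There are at most $\min\{m,T\}\le\sqrt{mT}$ other rounds, and each has $g_t\le2$. Adding the contributions proves the lemma. ∎

**Proof of Lemma 4.** The allocation always spans the same space as the losses seen so far. Its pivots $w_1,w_2,\dots$ form a basis of this space. Let $E_r=\operatorname{span}(w_1,\dots,w_r)$ and $E_0=\{0\}$.

By Eq. 6, $w_r$ is at $\ell_\infty$-distance exactly $1$ from $E_{r-1}$. The Hahn–Banach theorem then gives $f_r\in\mathbb R^N$ with
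$$\|f_r\|_1=1,\qquad f_r\perp E_{r-1},\qquad f_r^\top w_r=1.$$
Let $P_rx=(f_1^\top x,\dots,f_r^\top x)$. The matrix $(f_i^\top w_k)_{i,k\le r}$ is triangular with unit diagonal, so $P_r$ is a bijection from $E_r$ to $\mathbb R^r$. It also maps $[-1,1]^N$ into $[-1,1]^r$.

When the allocation contains $r$ pivots, let $\Lambda=\sum_k(P_rv_k)(P_rv_k)^\top$. We follow $\det\Lambda$, which we set to $1$ for the empty allocation.

*A pivot is appended.* All earlier vectors are orthogonal to $f_{r+1}$. With $x=P_rw_{r+1}$, the new matrix is
$$\begin{pmatrix}\Lambda+xx^\top&x\\x^\top&1\end{pmatrix},$$
and its determinant equals $\det\Lambda$.

*A loss is appended.* In this case $\ell_t\in E_r$ is not $0$-covered. Since $P_r$ is injective on $E_r$, Prop. 1 gives $(P_r\ell_t)^\top\Lambda^{-1}(P_r\ell_t)>1$. So the determinant at least doubles.

Suppose that the final allocation has length $m\ge1$ and contains $r\le d$ pivots. The diagonal entries of $\Lambda$ are at most $m$, so Hadamard's inequality gives
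$$2^{m-r}\le\det\Lambda\le m^r.$$
With $\mu=m/r$, this reads $2^\mu\le2r\mu$. If $\mu\ge4$, then $\mu\le2^{\mu/2}$ and hence $\mu\le2\log_2(2r)$. In all cases $\mu\le4\log_2(2d)$. ∎

**Proof of Lemma 5.** Write $\ell_t=\tilde\ell_t+e_t$, where $\|e_t\|_\infty\le\varepsilon$ and the vectors $\tilde\ell_t$ lie in a subspace of dimension $r\le d$. If $r=0$, every loss is $\rho$-covered by the empty allocation, so assume $r\ge1$.

Let $u_1,\dots,u_r$ be a basis of this subspace given by Prop. 2(a) for $\|\cdot\|_\infty$. Since $\|\tilde\ell_t\|_\infty\le2$, the coordinate vector $\beta_t$ of $\tilde\ell_t$ lies in $[-2,2]^r$. Let $t_1<t_2<\dots$ be the rounds at which a loss is appended, and set
$$\Lambda_k=\varepsilon^2I_r+\sum_{i\le k}\beta_{t_i}\beta_{t_i}^\top .$$

Consider a round $t$ at which the allocation has length $k<\bar m$, and suppose that $\beta_t^\top\Lambda_k^{-1}\beta_t\le1$. By Prop. 1, $\beta_t=\sum_ic_i\beta_{t_i}+\varepsilon c'$ with $\|c\|_2^2+\|c'\|_2^2\le1$. Then
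$$\ell_t-\sum_{i\le k}c_i\ell_{t_i}=e_t-\sum_{i\le k}c_ie_{t_i}+\varepsilon\sum_{i\le r}c'_iu_i .$$
The sup-norm of the right-hand side is at most $\varepsilon(1+\sqrt{k+r})$, which is at most $\rho$ because $\bar m\ge8d$. So $\ell_t$ is covered. It follows that each of the first $\bar m$ appended losses at least doubles $\det\Lambda_k$.

If the length reached $\bar m$, Hadamard's inequality would give $2^{\bar m}\le(1+4\bar m/\varepsilon^2)^d$. Let $Q=4d/\varepsilon\ge4$. Then $\bar m\le5dQ$ and $d/\varepsilon^2\le Q^2/16$, so
$$1+\frac{4\bar m}{\varepsilon^2}\le\frac{25\,dQ}{\varepsilon^2}\le\frac{25}{16}Q^3<Q^4\le2^{\bar m/d},$$
a contradiction. The regret bound follows from Lemma 3 and Eq. 7. ∎

**Proof of Lemma 6.** *The losses.* Let $\alpha=\min\{1,\varepsilon\sqrt d/(4h^{3/2})\}$. The experts are the arrays $\sigma\in\{\pm1\}^G$, duplicated if necessary. We play $G$ games of $K=\lfloor T/G\rfloor\ge T/(2G)$ rounds each, and any remaining rounds have zero loss.

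In game $g$ the loss is $-\alpha\xi y_g$, with a fresh uniform sign $\xi$ in each round, where
$$y_g(\sigma)=\sigma_g\,\mathbb 1\{\sigma_{g'}=s_{g'}\text{ for all }g'<g\}.$$
Here $S_g$ is the sum of the signs of game $g$, and $s_g=\operatorname{sign}(S_g)$, with $\operatorname{sign}(0)=1$.

Every learner has expected loss zero, and the expert $\sigma=s$ has loss $-\alpha\sum_g|S_g|$. By Prop. 2(b), the expected regret is at least $\alpha G\sqrt{K/2}\ge\frac\alpha2\sqrt{GT}$. It remains to show that $\operatorname{rank}_\varepsilon(L)\le d$ for every realization.

*The approximate rank.* Let $i(\sigma)\in[G+1]$ be the first game on which $\sigma$ and $s$ disagree, with $i(s)=G+1$. Then
$$y_g(\sigma)=s_gZ_{i(\sigma),g},\qquad Z_{i,g}=\mathbb 1\{g<i\}-\mathbb 1\{g=i\}.$$
So $L$ arises from $\alpha Z$ by repeating rows and columns, changing signs of columns, and adding zero columns. It suffices to approximate $Z$ within $4h^{3/2}/\sqrt d$ by a matrix of rank at most $d$.

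Index coordinates by the dyadic intervals of positive integers with lengths $1,2,\dots,2^{h-2}$. Let $\chi_g$ be the indicator vector of the intervals that contain $g$. Since $i-1<2^{h-1}$, the set $[i-1]$ is a disjoint union of at most $h-1$ such intervals. Let $\phi_i$ equal $1$ on these intervals, $-1$ on the singleton $\{i\}$, and $0$ elsewhere. Then $Z_{i,g}=\phi_i^\top\chi_g$ and $\|\phi_i\|_2\|\chi_g\|_2\le h$.

Let $\delta=4\sqrt{h/d}$. If $\delta\ge1$, the zero matrix has error $1\le\delta h$. Otherwise, let $\Pi$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. For unit vectors $x,x'$, Prop. 2(c) applied to $x+x'$ and $x-x'$ gives
$$\mathbb P\big(|(\Pi x)^\top\Pi x'-x^\top x'|>\delta\big)\le4e^{-2h}.$$
There are $G(G+1)<4^{h-1}$ pairs $(i,g)$, and $4^he^{-2h}<1$. Hence some $\Pi$ satisfies $|(\Pi\phi_i)^\top\Pi\chi_g-Z_{i,g}|\le\delta h=4h^{3/2}/\sqrt d$ for all pairs. The matrix with entries $(\Pi\phi_i)^\top\Pi\chi_g$ has rank at most $d$. ∎

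### B.2 Proofs of Theorem 1, Theorem 2 and Corollary 1

**Proof of Theorem 2.** Apply Lemma 3 with $\rho=0$ and the length bound of Lemma 4. ∎

**Proof of Theorem 1.** *Upper bound.* Combine Theorem 2 with Eq. 1.

*Lower bound.* We use the construction of Sect. 3. Each of the $G$ played games lasts $K=\lfloor T/G\rfloor\ge T/(2G)$ rounds, and any remaining rounds have zero loss.

In each round of game $(j,n)$, draw a fresh uniform sign $\xi$ and use the loss $-\xi y_{j,n}/4$. Let $S_{j,n}$ be the sum of these signs and $s_{j,n}=\operatorname{sign}(S_{j,n})$, with $\operatorname{sign}(0)=1$. By Lemma 2, this defines a random matrix $L$ with entries in $[-1,1]$ and rank at most $d$. Its law does not depend on the learner.

In each round, $\xi$ is independent of the pair $(p_t,y_{j,n})$, so the learner has expected loss zero. The expert $\sigma=s$ is alive at every stage. The outcomes of other games are independent of $S_{j,n}$, which has mean zero. Thus Eq. 2 and Prop. 2(b) give, for every played game,
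$$\mathbb E\big[S_{j,n}\,y_{j,n}(s)\big]=\mathbb E\big[S_{j,n}\,x_{j,n}(s)\big]=\tfrac13\,\mathbb E|S_{j,n}|\ge\tfrac13\sqrt{K/2}.$$
Summing over the games,
$$\mathbb E[R_T]\ge\frac G{12}\sqrt{K/2}\ge\frac1{24}\sqrt{GT}.$$
For each learner, some fixed realization of $L$ has at least this expected regret.

Finally, the maximality of $J$ gives $(8^{J+1}-1)/7>(d+1)/2$, so $2J\ge J+1>\log_8(2d)$. Therefore $JM\ge d\log_2(2d)/24$ and $G\ge H_{\mathrm{LR}}/24$. Since $24\sqrt{24}<120$, the theorem follows. ∎

**Proof of Corollary 1.** Choose $N$ and $T$ large enough that $H_{\mathrm{LR}}=d\log_2(2d)$. If the rule never exceeds length $m$ on sequences of rank at most $d$, then Lemma 3 and Theorem 1 give $4\sqrt{mT}\ge\sqrt{TH_{\mathrm{LR}}}/120$. Hence $m=\Omega(d\log d)$. ∎

### B.3 Proof of Theorem 3

Write $\nu=\log_2N\ge4$.

*Upper bound.* By Eq. 1, $V_\varepsilon=O(\sqrt{T\nu})$, which is enough when $d\ge\nu$. When $d<\nu$, apply Lemma 5 with $\varepsilon'=\max\{\varepsilon,\nu^{-1/2}\}$. This is allowed because $\operatorname{rank}_{\varepsilon'}(L)\le\operatorname{rank}_\varepsilon(L)$. Then $4d/\varepsilon'\le4\nu^{3/2}$, so $\bar m=O(d\kappa)$. Also $1+\varepsilon'\sqrt{\ln N}\le2+\varepsilon\sqrt\nu$. Hence
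$$V_\varepsilon=O\Big(\sqrt{\kappa T(d+\varepsilon^2d\nu)}\Big),$$
and we take the smaller of the two bounds.

*Lower bound.* Since $V_\varepsilon\ge V_0$ and $T\ge\nu$, Theorem 1 gives $V_\varepsilon=\Omega\big(\sqrt{T\min\{\nu,d\}}\big)$. In Lemma 6 we have $G\ge\nu/2$ and $h\le2\kappa$, so
$$V_\varepsilon=\Omega\Big(\kappa^{-3/2}\sqrt{T\min\{\nu,\varepsilon^2d\nu\}}\Big).$$
The result follows from $H_\varepsilon\le\min\{\nu,d\}+\min\{\nu,\varepsilon^2d\nu\}$. ∎

## C Implementation of the Allocation Strategies

The algorithm stores only the cumulative loss and the allocation. For exact rank, this amounts to $O(Nd\log(2d))$ real numbers.

For $\rho=0$, the covering test is a minimum-norm least-squares problem, by Prop. 1. The pivot of Eq. 6 is obtained from a linear program, which is solved at most $d$ times. The prediction is a convex quadratic program over the simplex.

For $\rho>0$, the covering test is a second-order cone program, and the prediction remains a convex program. In both cases, the number of variables and constraints does not grow with $T$.
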